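# On extended formulations of bilinear terms over polygonal domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many linear inequalities are needed to convexify the bilinear term $xy$ over a nonconvex planar domain when auxiliary variables are allowed. Over an orthogonal polygon with $n$ vertices, the convex hull of the graph can have linearly many facets. We show that it has an exact extended formulation with $O(\sqrt n\log^{10}U)$ inequalities, where $U$ bounds the numerators and denominators of the vertex coordinates. Already for $U\le n^2$, some polygons require $\Omega(\sqrt{n/\log n})$ inequalities. The upper bound holds for every rational polytope of dimension two or three. For polynomially bounded data, this settles the growth exponent of the worst-case extension complexity in both dimensions. The previous upper bounds were $O(n^{2/3})$ and $O(n)$, respectively. For an arbitrary compact domain in the unit square, we obtain relaxations with error $\varepsilon$ and $O(\varepsilon^{-1/4}\log^{11}(1/\varepsilon))$ inequalities, and we prove that the exponent $1/4$ is optimal.

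**Keywords:** Convex envelopes · Bilinear terms · Orthogonal polygons · Extended formulations · Nonnegative rank · Global optimization

## 1 Introduction

A global solver for nonconvex problems solves a relaxation at every node of its search tree, so both the strength and the size of that relaxation matter. For a bilinear term $xy$ on a rectangle, four inequalities describe the convex hull of the graph [McC76]. Stronger relaxations are obtained by replacing the rectangle with a better approximation of the projected feasible set [MSG20]. The envelopes over convex polygons were derived by Locatelli [Loc16, Loc18].

Our starting point is the work of Göß, Krause, Kuchlbauer and Kuen [GKKK26], who treat nonconvex polygons. They show that over an orthogonal polygon the convex hull is a polytope generated by lifted vertices. Zhu, He and Tawarmalani [ZHT26] prove such a result for multilinear functions on axis-aligned regions. In the experiments of [GKKK26], adding the resulting cuts improves root bounds and node counts but not solving times, which the authors relate to the number of added constraints. This number can grow linearly with the number $n$ of vertices of the polygon. We ask how many inequalities are needed for the same strength if auxiliary variables may be used.

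This is a question about the extension complexity of three-dimensional polytopes. It includes the corresponding question for convex polygons, which arise as projections. Fiorini, Rothvoß and Tiwary [FRT12] showed that generic $n$-gons need $\Omega(\sqrt n)$ inequalities, and that some $n$-gons with polynomially bounded integer coordinates need $\Omega(\sqrt{n/\log n})$. The best upper bound for general $n$-gons is Shitov's $O(n^{2/3})$ [Shi14]. Kwan, Sauermann and Zhao [KSZ22] obtained $O(\sqrt n)$ for polygons inscribed in a circle and for certain random polytopes. Black, Hertrich, Kober and Loho [BHKL26] proved the same order for the virtual extension complexity of polygons, which permits a difference of two linear programs. To our knowledge, no sublinear bound was available for general three-dimensional polytopes, even with polynomially bounded integer coordinates.

We prove that every polytope of dimension two or three with $n$ vertices has an extended formulation with $O(\sqrt n\log^{10}(n\rho))$ inequalities (Theorem 3.7). Here $\rho$ is the largest ratio between two nonzero slacks of a facet at the vertices. For rational data, $\log\rho$ is at most proportional to the encoding length of a single vertex. This gives exact formulations of nearly optimal size for bilinear terms over orthogonal polygons (Theorems 4.1 and 4.3). Over arbitrary compact domains, including the general polygons of [GKKK26], the best worst-case error achievable with $r$ inequalities is $r^{-4}$, up to logarithmic factors (Theorem 5.2). For comparison, Dudley's theorem [Dud74] guarantees an error of order $r^{-1}$ in the original variables.

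From [KSZ22], who build on [Shi14], we take the idea of letting one auxiliary variable serve many distant vertices. This requires a domination property between slacks, which they derive from the geometry of spheres. Our main contribution is to establish such a property for arbitrary three-dimensional polytopes. We split each slack into two nonnegative convex functions of one variable. Small slacks then become crossings of horizontal and vertical segments, and these can be separated by a coloring with few colors.

Section 2 fixes the notation, and Section 3 gives the general construction. Section 4 applies it to orthogonal polygons and proves the lower bound. Section 5 treats arbitrary domains, and Section 6 lists what remains open.

## 2 Problem description and preliminaries

All logarithms are binary, and all implicit constants are absolute. A rational number has *height* at most $U$, where $U\ge2$, if it is a quotient of integers of absolute value at most $U$.

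**Definition 2.1** (Bilinear hull). For a nonempty compact set $X\subseteq\mathbb R^2$, let
$$K(X):=\operatorname{conv}\{(x,y,xy):(x,y)\in X\}.$$
A polyhedron $\Pi$ is an *$\varepsilon$-relaxation* of $K(X)$ if $K(X)\subseteq\Pi\subseteq K(X)+\varepsilon\mathbb B$, where $\mathbb B$ is the Euclidean unit ball.

The lower and upper boundaries of $K(X)$ are the graphs of the convex and concave envelopes of $xy$ over $X$.

**Definition 2.2** (Extension complexity). An *extended formulation* of a polyhedron $Q$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $Q$. The smallest number of inequalities in such a system is denoted by $\operatorname{xc}(Q)$.

Affine images and faces of $Q$ have extension complexity at most $\operatorname{xc}(Q)$. The *nonnegative rank* $\operatorname{rank}_+S$ of a nonnegative matrix is the smallest number of nonnegative rank-one matrices with sum $S$. It is subadditive under partitions of the rows or columns. For finite sets $H$ of affine functions and $V$ of points, we write $S[H,V]:=(h(v))_{h\in H,v\in V}$.

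**Remark 2.3** (cf. [Yan91]). Let $Q=\operatorname{conv}V=\{p\in\mathbb R^3:h(p)\ge0\text{ for all }h\in H\}$. If $h(v)=t(h)^\top u(v)$ for all $h\in H$ and $v\in V$, with $t(h),u(v)\in\mathbb R^r_{\ge0}$, then
$$Q=\{p:\text{ there is }u\in\mathbb R^r_{\ge0}\text{ with }h(p)=t(h)^\top u\text{ for all }h\in H\}.$$
Indeed, the right-hand side is convex, contains $V$, and lies in $Q$. Hence $\operatorname{xc}(Q)\le\operatorname{rank}_+S[H,V]$. At most $r+3$ of the equations are independent.

**Definition 2.4** (Slack ratio). Let $Q$ be a full-dimensional polytope with vertex set $V$ and facet inequalities $h\ge0$, $h\in H$. Its *slack ratio* is
$$\rho(Q):=\max\{h(v)/h(v'):h\in H,\ v,v'\in V,\ h(v')>0\}.$$

Both $\rho$ and $\operatorname{xc}$ are affine invariants. For three-dimensional polytopes, the following normalization is therefore no restriction.

**Assumption 2.5.** The polytope $Q\subseteq\mathbb R^3$ is full-dimensional, with $n$ vertices and slack ratio $\rho$. Moreover,

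1. the set $V_0:=\{0,e_1,e_2,e_3\}$ is contained in $V$ and spans a tetrahedron of maximum volume among those with vertices in $V$;
2. for each $h\in H$, the largest absolute value of its three linear coefficients is $1$.

By Cramer's rule, the barycentric coordinates of every $v\in V$ with respect to $V_0$ lie in $[-1,1]$. In particular, $Q\subseteq[-1,1]^3$. For an affine function $g$ that is nonnegative on $V_0$, put $M(g):=\sum_{v\in V_0}g(v)$. Then
$$|g(v)|\le M(g)\qquad\text{for all }v\in V.\tag{1}$$
Each $h\in H$ vanishes somewhere on $Q$, so $h\le6$ on $Q$. Its maximum on $V_0$ is at least $1$. Consequently,
$$M(h)\le24\qquad\text{and}\qquad h(v)=0\ \text{ or }\ h(v)\ge1/\rho\quad\text{for all }v\in V.\tag{2}$$

## 3 Construction of extended formulations in dimension three

We work under Assumption 2.5 and set $L:=\log(n\rho)$. We partition $H$ into six *classes*, according to a variable with coefficient $\pm1$ and the sign of that coefficient.

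The facets will be arranged in groups. For each group, the slacks of most vertices can be written with a constant number of nonnegative terms. Each remaining vertex needs one further term, and we show that these terms can be shared among many groups.

### 3.1 Small slacks as crossings of segments

We first describe the pairs of facets and vertices with small slack, up to a factor of two, by comparisons of real numbers.

**Proposition 3.1.** *Let $H'$ be one of the six classes and let $\theta>0$. There are numbers $a_h$ and intervals $J_h$ for $h\in H'$, and numbers $y_v$ and intervals $I_v$ for $v\in V$, such that*
$$h(v)\le\theta\quad\Longrightarrow\quad a_h\in I_v\text{ and }y_v\in J_h\quad\Longrightarrow\quad h(v)\le2\theta .$$

*Proof.* After permuting and reflecting coordinates, every $h\in H'$ has the form $h(x,y,z)=z-a_hx-b_hy-c_h$. For $a\in\mathbb R$ and $y$ in the projection of $Q$ to the second coordinate, define
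$$\psi(a,y):=\min_{x,z}\{z-ax:(x,y,z)\in Q\}.$$
As a minimum of affine functions of $a$, this function is concave in $a$. It is convex in $y$ because $Q$ is convex. For $v=(x_v,y_v,z_v)$, the functions
$$A_v(a):=z_v-ax_v-\psi(a,y_v),\qquad B_h(y):=\psi(a_h,y)-b_hy-c_h$$
are therefore convex. The first is nonnegative because $v\in Q$. The second is nonnegative because it is the minimum of $h$ over a slice of $Q$. Finally,
$$h(v)=A_v(a_h)+B_h(y_v).$$
Thus the intervals $I_v:=\{A_v\le\theta\}$ and $J_h:=\{B_h\le\theta\}$ have the required property. ∎

The middle condition says that the horizontal segment $I_v\times\{y_v\}$ meets the vertical segment $\{a_h\}\times J_h$. Graphs defined by a bounded number of comparisons can be colored economically if their cliques are small; see Tomon [Tom23]. We give a direct proof of the variant that we need.

**Lemma 3.2.** *For $i=1,\dots,s$, let $I_i,J_i$ be intervals and let $a_i\in I_i$, $y_i\in J_i$. Write $i\to j$ if $a_i\in I_j$ and $y_j\in J_i$. Call a sequence of distinct indices a chain if each index points to all its predecessors. If every chain has length at most $\omega$, then the indices can be colored with at most $(2+\log s)^4\omega^4$ colors such that distinct indices with $i\to j$ have different colors.*

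*Proof.* Replace the numbers $a_i$ by their ranks $0,1,\dots$ among the distinct values. Replace $I_i$ by the range $[l_i,r_i]$ of the ranks it contains. The *level* of two integers $p\le q$ is the least $d\ge0$ with $\lfloor p/2^d\rfloor=\lfloor q/2^d\rfloor$. Record the levels of $(l_i,a_i)$ and $(a_i,r_i)$, and do the same for $y_i$ and $J_i$. This partitions the indices into at most $(2+\log s)^4$ parts, which we color with disjoint palettes.

Fix a part, and let $d$ be the common level of its pairs $(a_i,r_i)$. We claim that
$$a_j\le a_i\le r_j\quad\Longleftrightarrow\quad a_j\le a_i\ \text{ and }\ \lfloor a_i/2^d\rfloor=\lfloor a_j/2^d\rfloor .$$
The forward implication is immediate, and so is the converse for $d=0$. For $d\ge1$, the number $a_i$ lies in the lower half of the common block of length $2^d$, whereas $r_j$ lies in its upper half. This proves the claim.

In particular, the relation $a_j\le a_i\le r_j$ between $i$ and $j$ is transitive. The same argument applies to $l_j\le a_i\le a_j$ and to the two analogous relations in the second coordinate. Intersecting one relation from each coordinate, we see that $\to$ is a union of four transitive relations.

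For one of these relations $R$, put $i\succ j$ if $R(i,j)$ holds and, in addition, $R(j,i)$ fails or $i>j$. This is a strict partial order in which any two distinct $R$-related indices are comparable. Its increasing sequences are chains. Assign to $i$ the length of a longest increasing sequence ending in $i$. This number is at most $\omega$ and differs for comparable indices. The four numbers obtained from the four relations give the desired coloring. ∎

The length of chains will be bounded by a determinant-doubling argument, as used for barycentric spanners in [AK08].

**Lemma 3.3.** *Let $0<\tau\le24$ and $w_1,\dots,w_t\in[-1,1]^4$. Suppose that for each $i$ there is a seminorm $\|\cdot\|_i$ that is at most $24$ on the four unit vectors and satisfies*
$$\|w_i\|_i\ge\tau,\qquad\|w_j\|_i\le\tau/8\quad\text{for all }j<i.$$
*Then $t\le4+4\log(192/\tau)$.*

*Proof.* Let $D_i$ be the largest absolute determinant of four vectors chosen from $w_1,\dots,w_i$ and the unit vectors multiplied by $\tau/192$. Then $D_0=(\tau/192)^4$, and $D_t\le16$ by Hadamard's inequality.

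Expand $w_i$ in a basis attaining $D_{i-1}$. All four basis vectors have $\|\cdot\|_i\le\tau/8$, so some coefficient has absolute value at least $2$. Replacing the corresponding basis vector by $w_i$ gives $D_i\ge2D_{i-1}$. ∎

### 3.2 Grouping of the facets

Fix a subset $V'\subseteq V$ with $n':=|V'|\ge L^{20}$, and put $m:=\lceil\sqrt{n'}\,L^6\rceil$. Our aim is to factor the slacks of at least half of $V'$. We begin with a standard random sampling construction; cf. [HW87, CS89].

**Lemma 3.4.** *There are a family $\mathcal D$ of $O(m)$ quadruples $\Delta=(g_1,\dots,g_4)$ of affine functions, a set $W\subseteq V'$ with $|W|\ge n'/2$, and a coloring $\kappa$ of $W$ with $O(n'L^2/m)$ colors such that, with*
$$N_\Delta:=\{v\in W:g_p(v)<0\text{ for some }p\},$$
*the following hold.*

1. *Each $g_p$ is nonnegative on $V_0$ and has $M(g_p)=1$.*
2. *Each $h\in H$ is a nonnegative combination of the functions of some $\Delta\in\mathcal D$.*
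3. *Each $v\in W$ belongs to $O(L)$ of the sets $N_\Delta$.*
4. *The coloring $\kappa$ is injective on each $N_\Delta$.*

*Proof.* Draw $m$ points independently and uniformly from $V'$. A fixed subset with more than $k:=Cn'L/m$ elements is missed with probability at most $e^{-CL}$. Open halfspaces cut out $O(n^3)$ subsets of $V'$. For a large constant $C$, there is therefore a sample meeting every open halfspace that contains more than $k$ points of $V'$. Let $R$ be the union of this sample and $V_0$.

The affine functions $g$ with $g\ge0$ on $R$ and $M(g)=1$ form a three-dimensional polytope. Its vertices correspond to the facets of $\operatorname{conv}R$, of which there are $O(m)$ by Euler's formula. Triangulate its boundary without new vertices and join the triangles to one fixed vertex. This covers the polytope by $O(m)$ tetrahedra. Their vertex quadruples form $\mathcal D$, and properties 1 and 2 follow.

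Each $g_p$ is nonnegative on the sample, so it is negative at no more than $k$ points of $V'$. Hence there are $O(mk)=O(n'L)$ pairs $(\Delta,v)\in\mathcal D\times V'$ in which some function of $\Delta$ is negative at $v$. At least half of the points of $V'$ occur in only $O(L)$ such pairs. Let $W$ consist of these points.

A point of $W$ shares a set $N_\Delta$ with $O(Lk)$ other points. A greedy coloring thus uses $1+O(Lk)=O(n'L^2/m)$ colors, where the last estimate uses $n'\ge L^{20}$. ∎

For each $h\in H$, fix a quadruple $\Delta(h)$ and a representation $h=\sum_p\lambda_pg_p$ with $\lambda_p\ge0$. By (2), we have $\sum_p\lambda_p=M(h)\le24$. Set
$$\delta:=\frac1{160},\qquad\eta:=\frac1{8\rho}.$$
Round each $\lambda_p$ down to the nearest element $\mu_p$ of $\{0,\ \eta,\ \eta(1+\delta),\ \eta(1+\delta)^2,\dots\}$. The *type* of $h$ consists of its class and the vector $\mu=(\mu_1,\dots,\mu_4)$. There are $O(L^4)$ types.

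We now fix a type that occurs, and denote the set of its facets by $H^*$. For $\Delta=(g_1,\dots,g_4)\in\mathcal D$, define the group $H_\Delta:=\{h\in H^*:\Delta(h)=\Delta\}$ and
$$G_\Delta:=\Big\{\sum_{p}\lambda_pg_p:\ \mu_p\le\lambda_p\le(1+\delta)\mu_p+\eta\Big\},\qquad\|v\|_\Delta:=\sum_p\mu_p|g_p(v)|.$$
The set $G_\Delta$ contains $H_\Delta$ and is the convex hull of $16$ functions, its *corners*. In barycentric coordinates with respect to $V_0$, the expression $\|\cdot\|_\Delta$ extends to a seminorm on $\mathbb R^4$. By (1), it is at most $24$ on $V$, and in particular on the four unit vectors.

Again by (1), two functions in $G_\Delta$ differ at $v\in V$ by at most $\delta\|v\|_\Delta+4\eta$. Furthermore,
$$\|v\|_\Delta\le g(v)\le2\|v\|_\Delta+4\eta\qquad\text{for all }g\in G_\Delta,\ v\in W\setminus N_\Delta.\tag{3}$$

Call a pair $(\Delta,v)\in\mathcal D\times W$ *critical* if some function in $G_\Delta$ is negative at $v$ and some function in $H_\Delta$ is positive at $v$. In this case $v\in N_\Delta$. By (2), the two functions differ at $v$ by at least $1/\rho=8\eta$. Every critical pair therefore satisfies
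$$4\eta\le\delta\|v\|_\Delta\qquad\text{and}\qquad g(v)\le2\delta\|v\|_\Delta\quad\text{for all }g\in G_\Delta.\tag{4}$$

### 3.3 Labeling of the critical pairs

The next statement is the domination property. Critical pairs with the same label will share one auxiliary variable.

**Proposition 3.5.** *The critical pairs can be labeled with $O(n'L^{12}/m)$ labels such that any two distinct critical pairs $(\Delta,v)$ and $(\Delta',v')$ with the same label satisfy*
$$\kappa(v)=\kappa(v')\qquad\text{and}\qquad g(v)\le g(v')\quad\text{for all }g\in G_\Delta.$$

*Proof.* For each $v\in W$, number the $O(L)$ quadruples $\Delta$ with $v\in N_\Delta$. Partition the critical pairs $(\Delta,v)$ according to

- the color $\kappa(v)$,
- the number of $\Delta$ in the list of $v$, and
- the power of two $\tau$ with $\tau\le\|v\|_\Delta<2\tau$.

By (4), we have $40/\rho<\tau\le24$, so $\tau$ takes $O(L)$ values. Thus there are $O(n'L^4/m)$ parts. It suffices to label each of them with $O(L^8)$ labels of its own.

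Let $(\Delta_i,v_i)$, $i=1,\dots,s$, be the pairs of one part, and abbreviate $\|\cdot\|_i:=\|\cdot\|_{\Delta_i}$. The points $v_i$ are distinct, because $v_i$ and the common number determine $\Delta_i$. In particular, $s\le n$. They have the same color and $v_i\in N_{\Delta_i}$, so $v_j\notin N_{\Delta_i}$ for $j\ne i$. From (4) we obtain
$$4\eta<2\delta\tau\qquad\text{and}\qquad g(v_i)<4\delta\tau\quad\text{for all }g\in G_{\Delta_i}.\tag{5}$$

Choose $h_i\in H_{\Delta_i}$ and apply Proposition 3.1 with $\theta:=10\delta\tau$. Since $h_i(v_i)\le\theta$, we have $a_{h_i}\in I_{v_i}$ and $y_{v_i}\in J_{h_i}$. These numbers and intervals define a relation $\to$ as in Lemma 3.2.

Suppose that $i\to j$ and $i\ne j$. Then (3) and Proposition 3.1 give
$$\|v_j\|_i\le h_i(v_j)\le20\delta\tau=\tau/8.$$
Lemma 3.3, applied to barycentric coordinates, shows that every chain has length $O(L)$. Lemma 3.2 now provides a coloring with $O(L^8)$ colors, which we use as labels.

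If $i\neq j$ have the same label, then $i\not\to j$, and hence $h_i(v_j)>10\delta\tau$. By (3) and (5), this implies $\|v_j\|_i>4\delta\tau$. For every $g\in G_{\Delta_i}$, we conclude that
$$g(v_j)\ge\|v_j\|_i>4\delta\tau>g(v_i).$$
This is the required inequality. ∎

### 3.4 Overall construction

We now turn the labeling into a factorization.

**Proposition 3.6.** *We have $\operatorname{rank}_+S[H^*,W]=O(\sqrt{n'}\,L^6)$.*

*Proof.* Let $\chi$ be a label. For $h\in H_\Delta$, put $t_\chi(h):=h(v)$ if some critical pair $(\Delta,v)$ has label $\chi$, and $t_\chi(h):=0$ otherwise. There is at most one such $v$, since the label determines $\kappa(v)$ and $\kappa$ is injective on $N_\Delta$. For $v'\in W$, put $u_\chi(v'):=1$ if $v'$ occurs in some critical pair with label $\chi$, and $u_\chi(v'):=0$ otherwise. All these numbers are nonnegative. Consider the remainder
$$E(h,v'):=h(v')-\sum_\chi t_\chi(h)\,u_\chi(v').$$
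Write each $h\in H_\Delta$ as a convex combination $h=\sum_g\beta_g(h)\,g$ of the corners of $G_\Delta$. We claim that there are numbers $e_{\Delta,g}(v')\ge0$ with
$$E(h,v')=\sum_g\beta_g(h)\,e_{\Delta,g}(v')\qquad\text{for all }h\in H_\Delta,\ v'\in W.\tag{6}$$

Fix $\Delta$ and $v'$. Call $v$ a *partner* if $(\Delta,v)$ is critical and its label $\chi$ satisfies $u_\chi(v')=1$. A partner lies in $N_\Delta$ and has color $\kappa(v')$, so there is at most one.

*Case 1: there is a partner $v$.* Then $E(h,v')=h(v')-h(v)$, and we set $e_{\Delta,g}(v'):=g(v')-g(v)$. This is zero if $v=v'$. Otherwise it is nonnegative by Proposition 3.5.

*Case 2: there is no partner.* Then $E(h,v')=h(v')$. The pair $(\Delta,v')$ is not critical, since otherwise $v'$ would be a partner. If all functions in $G_\Delta$ are nonnegative at $v'$, set $e_{\Delta,g}(v'):=g(v')$. If not, all functions in $H_\Delta$ vanish at $v'$, and we set $e_{\Delta,g}(v'):=0$.

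This proves (6), so $E$ is nonnegative and $\operatorname{rank}_+E\le16|\mathcal D|$. Adding one term per label gives
$$\operatorname{rank}_+S[H^*,W]=O(m+n'L^{12}/m).$$
The choice of $m$ yields the claim. ∎

**Theorem 3.7.** *Let $d\in\{2,3\}$, and let $Q\subseteq\mathbb R^d$ be a full-dimensional polytope with $n$ vertices and slack ratio $\rho$. Then*
$$\operatorname{xc}(Q)=O\big(\sqrt n\,\log^{10}(n\rho)\big).$$
*In particular, if all vertex coordinates have height at most $U$, then $\operatorname{xc}(Q)=O(\sqrt n\log^{10}U)$.*

*Proof.* A convex polygon is a face of a pyramid with one more vertex and the same slack ratio. We may therefore assume $d=3$ and Assumption 2.5.

We claim that every nonempty $V'\subseteq V$ has a subset $W$ with
$$|W|\ge|V'|/2\qquad\text{and}\qquad\operatorname{rank}_+S[H,W]=O\big(\sqrt{|V'|}\,L^{10}\big).$$
If $|V'|<L^{20}$, take $W=V'$ and use one term per column. Otherwise, take $W$ from Lemma 3.4 and sum the bound of Proposition 3.6 over the $O(L^4)$ types.

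Starting with $V'=V$, remove such sets $W$ until no vertex remains. Remark 2.3 gives
$$\operatorname{xc}(Q)\le\operatorname{rank}_+S[H,V]\le\sum_{i\ge0}O\big(\sqrt{n/2^i}\,L^{10}\big)=O(\sqrt n\,L^{10}).$$

If the coordinates have height at most $U$, then $n\le U^{O(1)}$. A ratio of two slacks of one facet is a ratio of two determinants of order $d+1$ whose entries are vertex coordinates or ones. Such a determinant is zero or has absolute value between $U^{-O(1)}$ and $U^{O(1)}$. Hence $\rho\le U^{O(1)}$. ∎

## 4 Special Case: Orthogonal Polygons

An *orthogonal polygon* is a simple polygon, including its interior, with axis-parallel edges. In [GKKK26], such domains are obtained from bound tightening, norm-induced cuts and indicator constraints.

### 4.1 Exact formulations

**Theorem 4.1.** *Let $P$ be an orthogonal polygon with $n$ vertices whose coordinates have height at most $U$. Then*
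$$\operatorname{xc}(K(P))=O(\sqrt n\log^{10}U).$$

*Proof.* The set $K(P)$ is the convex hull of the lifted vertices of $P$; see [GKKK26, Section 4.1] and [ZHT26, Proposition 4]. To see this, note that the leftmost and rightmost points of $P$ on any horizontal line lie on vertical edges, and that $xy$ is affine on horizontal and vertical lines.

Since $P$ has interior points, $K(P)$ is three-dimensional. It has at most $n$ vertices, with coordinates of height at most $U^2$. Theorem 3.7 applies. ∎

### 4.2 Lower bound

For $N\ge2$ and a nonempty set $A\subseteq\{1,\dots,N\}$, consider the staircase
$$P_A:=\bigcup_{i\in A}[0,i]\times[i^2,N^2+1].$$
It is an orthogonal polygon with $2|A|+2$ vertices. The points $p_i:=(i,i^2)$ with $i\in A$ are extreme points of its convex hull. By Euler's formula, $K(P_A)$ therefore has $\Omega(|A|)$ facets, so auxiliary variables are essential in Theorem 4.1.

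For $j=1,\dots,N$, define $\ell_j(x,y):=y-2jx+j^2-\tfrac12$. Then $\ell_j(p_i)=(i-j)^2-\frac12$. On the $i$-th rectangle, $\ell_j$ is minimized at $p_i$. Thus
$$\ell_j\ge\tfrac12\quad\text{on }P_A\qquad\text{for all }j\notin A.\tag{7}$$

The next proof is the counting argument of Rothvoß [Rot13], applied to points on a parabola as in [FRT12]. We state it in a form that also covers relaxations.

**Proposition 4.2.** *There is a constant $c>0$ with the following property. For every sufficiently large $N$, there is a nonempty $A\subseteq\{1,\dots,N\}$ such that every polyhedron $\Pi\supseteq P_A$ on which all $\ell_j$ with $j\notin A$ are nonnegative satisfies $\operatorname{xc}(\Pi)\ge c\sqrt{N/\log N}$.*

*Proof.* Suppose that every $A$ admits such a polyhedron with $\operatorname{xc}(\Pi)\le r-1$, where we may assume $r\le N$. By Farkas' lemma, a valid inequality is a nonnegative combination of the $r-1$ slacks of the formulation and the constant $1$. Hence
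$$\ell_j(p_i)=t_j^\top u_i\qquad(i\in A,\ j\notin A)$$
with $t_j,u_i\in\mathbb R^r_{\ge0}$. Rescale each coordinate so that its maximum over the $u_i$ is $1$. If it vanishes in all $u_i$, set it to zero in all $t_j$. Then $u_i\in[0,1]^r$ and $t_j\in[0,N^2]^r$.

The affine functions $\varphi_j(p,u):=\ell_j(p)-t_j^\top u$, $j\notin A$, span a space of dimension at most $r+3$. Choose among them a basis of maximum volume, with index set $J$. Every $\varphi_j$ is a combination of this basis with coefficients in $[-1,1]$. For $j\in J$, round the entries of $t_j$ down to multiples of $\gamma:=1/(5r(r+3))$, and call the resulting function $\tilde\varphi_j$. We claim that
$$A=\big\{i\in\{1,\dots,N\}:\text{ some }u\in[0,1]^r\text{ satisfies }|\tilde\varphi_j(p_i,u)|\le r\gamma\text{ for all }j\in J\big\}.$$

For $i\in A$, take $u=u_i$. If such a vector $u$ existed for some $i\notin A$, then $|\varphi_j(p_i,u)|\le2r\gamma$ for all $j\in J$. This would give $|\varphi_i(p_i,u)|\le2r(r+3)\gamma<\frac12$, whereas $\varphi_i(p_i,u)\le\ell_i(p_i)=-\frac12$.

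Thus $A$ is determined by $J$ and the rounded vectors, for which there are $2^{O(r^2\log N)}$ possibilities. As there are $2^N-1$ sets $A$, we obtain $r^2\log N=\Omega(N)$. ∎

**Theorem 4.3.** *For every sufficiently large $n$, there is an orthogonal polygon $P$ with at most $n$ vertices, all in $\{0,\dots,n^2\}^2$, such that $\operatorname{xc}(K(P))=\Omega(\sqrt{n/\log n})$.*

*Proof.* Take $N=\lfloor n/2\rfloor-1$ and $P=P_A$ with $A$ from Proposition 4.2. By (7), that proposition applies to $\operatorname{conv}P$, which is a projection of $K(P)$. ∎

## 5 Relaxations over arbitrary domains

For a polygon with slanted edges, or for the exact projection of a feasible set, $K(X)$ need not be a polytope. To apply Theorem 3.7, we first replace $X$ by a small finite subset. The last step of the following proof uses Minty's parametrization of monotone sets [Min62].

**Lemma 5.1.** *Let $X\subseteq[0,1]^2$ be nonempty and compact, and let $0<\varepsilon\le\frac12$. There is a set $Y\subseteq X$ with $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ points such that $K(X)\subseteq K(Y)+\varepsilon\mathbb B$.*

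*Proof.* Consider the functions $f(x,y)=\lambda xy+\alpha x+\beta y+\gamma$ for which $(\alpha,\beta,\lambda)$ is a unit vector and $\min_Xf=0$. The desired inclusion holds if each of them is at most $\varepsilon$ at some point of $Y$.

Start with $Y=\varnothing$. As long as some such $f$ exceeds $\varepsilon$ on all of $Y$, add a minimizer of $f$ over $X$. This produces points $p_i=(x_i,y_i)$ and functions $f_i$ with
$$f_i(p_i)=0,\qquad f_i(p_j)\ge0\ \text{ for all }j,\qquad f_j(p_i)>\varepsilon\ \text{ for }i<j.\tag{8}$$
We bound the length of any such sequence.

Write $(s_i,t_i):=\nabla f_i(p_i)$. After splitting the indices into eight sets and applying a symmetry of the square to each, we may assume $0\le\lambda_i\le1$ and $|s_i|\le t_i\le2$. Put
$$\xi_i:=2x_i+y_i\in[0,3],\qquad w_i:=t_i-s_i/2\in[t_i/2,3],$$
and write $s_i/2=w_i\sigma_i$ with $|\sigma_i|\le1$. The numbers $w_i$ and $\lambda_i$ are not both zero, since $f_i$ is not constant.

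For two indices $i\ne j$, let $(d_x,d_y):=p_j-p_i$ and $D:=\xi_j-\xi_i$. Then $d_x=(D-d_y)/2$ and
$$f_i(p_j)=w_i(d_y+\sigma_iD)+\lambda_id_xd_y.$$
If $d_y<-|D|$, then $d_x>0$ and the right-hand side is negative, contradicting (8). Interchanging $i$ and $j$ excludes $d_y>|D|$. Therefore $|d_x|,|d_y|\le|D|$, and
$$f_i(p_j)\le w_i(d_y+\sigma_iD)+D^2,\qquad f_j(p_i)\le-w_j(d_y+\sigma_jD)+D^2.\tag{9}$$

If $w_i,w_j<\sqrt\varepsilon$, then (8) and (9) give $\varepsilon<2\sqrt\varepsilon\,|D|+D^2$, so $|D|>\sqrt\varepsilon/3$. Hence only $O(\varepsilon^{-1/2})$ indices have $w_i<\sqrt\varepsilon$.

The other indices fall into $O(\log(1/\varepsilon))$ ranges $q\le w_i<2q$ with $q\le3$. For $i,j$ in one range, divide the inequalities (9) by $w_i$ and $w_j$, respectively, add them, and multiply by $q$. Together with (8), this yields
$$\varepsilon/2<(\xi_j-\xi_i)(\zeta_j-\zeta_i),\qquad\text{where }\zeta_i:=2\xi_i-q\sigma_i.$$
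Since $(a+b)^2\ge4ab$, the numbers $\xi_i+\zeta_i\in[-3,12]$ are more than $\sqrt{2\varepsilon}$ apart. Each range thus contains $O(\varepsilon^{-1/2})$ indices. ∎

**Theorem 5.2.** *For every nonempty compact $X\subseteq[0,1]^2$ and $0<\varepsilon\le\frac12$, the set $K(X)$ has an $\varepsilon$-relaxation $\Pi$ with*
$$\operatorname{xc}(\Pi)=O\big(\varepsilon^{-1/4}\log^{11}(1/\varepsilon)\big).$$
*Conversely, for every sufficiently small $\varepsilon$, there is an orthogonal polygon $X\subseteq[0,1]^2$ such that every $\varepsilon$-relaxation $\Pi$ of $K(X)$ satisfies*
$$\operatorname{xc}(\Pi)=\Omega\big(\varepsilon^{-1/4}\log^{-1/2}(1/\varepsilon)\big).$$

*Proof.* Apply Lemma 5.1 with $\varepsilon':=\varepsilon/4$. Around each lifted point of $Y$, take the ball of radius $\varepsilon'$. Enclose it in the smallest axis-parallel box with corners in $\lceil1/\varepsilon'\rceil^{-1}\mathbb Z^3$, and let $\Pi$ be the convex hull of these boxes. Then
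$$K(X)\subseteq K(Y)+\varepsilon'\mathbb B\subseteq\Pi\subseteq K(X)+2\sqrt3\,\varepsilon'\,\mathbb B,$$
so $\Pi$ is an $\varepsilon$-relaxation. It has at most $8|Y|$ vertices, with coordinates of height $O(1/\varepsilon)$. Theorem 3.7 gives the upper bound.

For the lower bound, take $N:=\lfloor(6\varepsilon)^{-1/2}\rfloor$ and the set $A$ from Proposition 4.2. Let $X$ be the image of $P_A$ under $(x,y)\mapsto(x/N,\,y/(N^2+1))$. In the new coordinates, each $\ell_j$ has a gradient of length at most $3N^2\le1/(2\varepsilon)$. By (7), the functions $\ell_j$ with $j\notin A$ are nonnegative on the projection of every $\varepsilon$-relaxation of $K(X)$. After the scaling is undone, Proposition 4.2 applies to this projection. ∎

## 6 Conclusion

The exact convex hull of a bilinear term over an orthogonal polygon with $n$ vertices can be imposed with about $\sqrt n$ inequalities, up to a polynomial in the encoding length of a vertex. Over an arbitrary compact domain, an error of $\varepsilon$ costs about $\varepsilon^{-1/4}$ inequalities. Both exponents are optimal, and the underlying construction applies to all three-dimensional polytopes.

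Our bound depends on the slack ratio. It therefore does not decide whether $O(\sqrt n)$ inequalities suffice for all polygons or three-dimensional polytopes with real coordinates. We have not tried to minimize the powers of the logarithms. The results are asymptotic and count inequalities rather than nonzero coefficients, so we make no claim about solver performance. It also remains open whether the bilinear hull over a general polygon has an exact second-order cone formulation of comparable size.
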